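# The Limits of Pricing for Load Balancing with Selfish Electric Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prices are the main tool with which a grid operator can steer selfish electric vehicles (EVs). This paper determines, up to absolute constants, how much any tariff on their loads can achieve. We consider $n$ EVs that choose routes and may charge or discharge, with arbitrary private costs unknown to the operator. The grid cost is any convex function of the station imbalances. The loss of a tariff is the worst-case excess social cost of an equilibrium when roads and queues are uncongested. We show that the least possible loss is $\Theta(R_n)$, where $R_n$ is the largest expected increase in grid cost caused by $n$ randomly signed EV loads. Among tariffs that guarantee a pure Nash equilibrium on every network, congested or not, the least loss is $\Theta(S_n)$, where the loads may be chosen adaptively. When the grid cost is a norm, $R_n$ is a Rademacher complexity and $S_n$ is within a factor of two of the minimax regret of online learning. For single-stop EVs, quadratic marginal pricing is asymptotically optimal for the load variance, and local marginal pricing is optimal up to a constant for every separable cost. For the peak flow on a feeder with $2\le m\le 2^n$ stations, however, guaranteeing a pure equilibrium multiplies the least loss by $\Theta(\sqrt{\log m})$.

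## 1 Introduction

A fleet of EVs is a large store of energy that moves across the grid. If the vehicles charge where energy is abundant and discharge where it is scarce, they remove imbalances that are otherwise expensive to correct. The operator cannot dispatch them, and it does not know their trips or how their owners value energy. It can only meter their loads and bill them.

Etesami, Saad, Mandayam and Poor [1] modeled this situation as a game in which every EV selects a route, a station and a signed load, and pays its marginal contribution to a pricing function at that station. They proved that a pure-strategy Nash equilibrium (NE) exists, and they bounded the price of anarchy (PoA) under quadratic pricing. Their simulations show that both efficiency and load balance depend on the pricing function. This leaves open the design question behind their work: which pricing rule should the operator use, and how close to central dispatch can the best rule come?

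The textbook answer is to charge each EV its marginal grid cost. This can be far from optimal. If the grid cost is the peak imbalance, it admits equilibria whose excess cost is linear in the number of EVs, while we show that a square root is achievable and cannot be improved.

**Related Work:** Equilibria of large charging games are known to be nearly efficient under particular prices [2]. Paccagnan, Parise and Lygeros [3] obtain a PoA of $1+O(1/\sqrt n)$ for convex action sets and linear or monomial prices. Feldman et al. [4] obtain the same rate for large auctions with random participation. These are upper bounds for given mechanisms.

Optimal design has been studied mainly for costs that are sums over resources, using either rules local to each resource [5], [6] or taxes computed from the players' action sets [7]. Babaioff, Mundel and Nisan [8] ask a question close to ours, namely for the best tax against unknown private costs. Their model is nonatomic and has one good, and in it the marginal tax is efficient whenever the externality is convex. Gopalakrishnan, Marden and Wierman [9] show that cost-sharing rules that guarantee a pure NE must induce potential games, and our Theorem 1 is an elementary analogue. We know of no earlier characterization of the optimal loss over all tariffs for general convex costs.

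Several of our tools have known origins. Lemma 2 is an additive form of smoothness [10], combined with the reduction to two actions per player used in [5]. Pricing from a random sample comes from auction design [11], and its stabilizing effect is familiar from bagging [12]. The quantities in our characterization extend the classical and sequential Rademacher complexities [13], [14]. Smoothing by a supremum over martingales follows Pisier [15] and the relaxations of [16].

**Contributions and Organization:** Our main result, Theorem 2, determines the least worst-case loss within absolute constants, for every convex grid cost, every $n\ge2$ and any number of stations. It does so for all tariffs, and separately for *stable* tariffs, which guarantee a pure NE on every network. The lower bounds cover nonlocal, personalized and discontinuous tariffs. The upper bounds come from two anonymous rules: linear prices computed from a random half of the fleet, and marginal pricing of a smoothed grid cost. For norms, the two design problems are governed by the complexity measures of statistical and online learning, respectively.

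For EVs that trade at most $b$ units at one of $m$ stations, the least losses are as follows.

| Grid cost | All tariffs | Stable tariffs |
|---|---|---|
| Load variance | $(4-o(1))nb^2$ | the same |
| Peak imbalance | $\Theta(b\sqrt n)$ | the same order |
| Total imbalance | $\Theta(b\sqrt{n\min\{m,n\}})$ | the same order |
| Peak flow on a feeder | $\Theta(b\sqrt n)$ | $\Theta(b\min\{n,\sqrt{n\log 2m}\})$ |

Our model differs from [1] in two main ways. First, drivers have arbitrary menus and private costs, and the lower bounds use this freedom. Second, the social cost counts the grid cost and treats payments as transfers, so that different tariffs are compared on one objective. The loss is measured without congestion, and Theorem 6 gives guarantees under linear congestion.

Section 2 presents the model, and Section 3 characterizes stable tariffs. Section 4 proves the main result and derives PoA bounds. Section 5 treats random ground load and prospect-theoretic drivers. Section 6 evaluates specific grid costs, and Section 7 concludes.

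## 2 System Model and Problem Formulation

There are $n\ge2$ EVs and $m$ stations on a road network. The load of an EV is a vector in a nonempty bounded set $\mathcal L\subset\mathbb R^m$, whose $j$th coordinate is the energy drawn at station $j$. EVs may charge or discharge, fully or partly, so we assume that $t\mathcal L\subseteq\mathcal L$ for all $t\in[-1,1]$. The single-stop model of [1] corresponds to
$$\mathcal L_b=\{y\mathbf 1_j:\ |y|\le b,\ 1\le j\le m\},$$
where $\mathbf 1_j$ is the $j$th unit vector. Other sets describe several stops.

Given the ground load $g\in\mathbb R^m$, a load profile $l\in\mathcal L^n$ produces the imbalance $x(l)=\sum_i l_i-g$. The grid incurs the cost $V(x(l))$, where $V:\mathbb R^m\to[0,\infty)$ is convex.

EV $i$ has a finite nonempty menu of actions. An action $a_i$ consists of a route and a load $l_i\in\mathcal L$ supported on the stations of that route. It uses a set $E(a_i)$ of resources, namely roads and station queues. A resource $e$ with $n_e$ users delays each of them by $\alpha_en_e$, where $\alpha_e\ge0$. The cost of EV $i$ is
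$$C_i(a)=\sum_{e\in E(a_i)}\alpha_en_e+h_i(a_i)+T_i(l).$$
The private cost $h_i\ge0$ is arbitrary. It includes the length of the route and the battery term of [1].

The *tariff* $T$ specifies, for each $g$, arbitrary functions $T_i:\mathcal L^n\to\mathbb R$. It is chosen knowing $n$, $\mathcal L$ and $V$. An *instance* consists of $g$, the network, the menus and the private costs. It is *free-flow* if every $\alpha_e$ is zero. The social cost is
$$W(a)=D(a)+H(a)+V(x(l)),\qquad D(a)=\sum_e\alpha_en_e^2,\quad H(a)=\sum_ih_i(a_i).$$

**Definition 1.** A tariff is *stable* if every instance has a pure NE. The *loss* $\Lambda(T)$ of a tariff is the supremum of $W(a)-\min W$ over all free-flow instances and their pure NE $a$. We write $\Lambda_{\rm all}$ and $\Lambda_{\rm st}$ for the infimum of $\Lambda(T)$ over all tariffs and over stable tariffs, respectively.

**Remark 1.** By Lemma 2 below, $\Lambda(T)$ also bounds the expected excess cost of every mixed or coarse correlated equilibrium. A tariff therefore gains nothing from having few pure equilibria. Our upper bounds on the cost of a pure NE do not use the finiteness of the menus. Our lower bounds need only one road that passes all stations, followed by parallel roads to a common destination.

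Throughout, $\epsilon_1,\epsilon_2,\dots$ are independent uniform signs. A sequence $u_1,u_2,\dots$ in $\mathcal L$ is *adaptive* if each $u_t$ is a function of $\epsilon_1,\dots,\epsilon_{t-1}$.

**Definition 2.** For $k\ge1$ and $\rho>0$, let
$$S(k,\rho)=\sup\ \Big\{\mathbb E\,V\Big(x+\rho\sum_{t=1}^k\epsilon_tu_t\Big)-V(x)\Big\},$$
where the supremum is over $x\in\mathbb R^m$ and adaptive sequences. Let $R(k,\rho)$ be the same supremum over deterministic sequences. Put $R_n=R(n,1)$ and $S_n=S(n,1)$. The value $\infty$ is allowed.

If $V$ is a norm, the triangle inequality allows us to take $x=0$. Then $R_n$ and $S_n$ are the classical and sequential Rademacher complexities of the dual unit ball on $\mathcal L$. The minimax regret of $n$ rounds of online linear optimization over that ball, with loss vectors in $\mathcal L$, lies between $S_n$ and $2S_n$ [14]. We use this fact only to interpret the results.

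**Lemma 1.** *Each $J\in\{R,S\}$ is nondecreasing in both arguments, and*
$$J(k,\rho)\le\lceil k/k'\rceil\,J(k',\rho),\qquad J(k,\rho)\le\lceil2\rho^2/\rho'^2\rceil\,J(k,\rho').$$

*Proof.* See Appendix A.1. ∎

## 3 Tariffs That Guarantee a Pure Nash Equilibrium

For a function $F:\mathbb R^m\to\mathbb R$, *marginal pricing* is the tariff
$$T^F_i(l)=F(x(l))-F(x(l)-l_i).$$
The rule of [1] is the case $F(x)=\sum_jf_j(x_j)$. We first show that, because the EVs also interact on the roads, every stable tariff has a similar structure.

**Theorem 1.** *A tariff is stable if and only if, for each $g$, there is $\Phi:\mathcal L^n\to\mathbb R$ with*
$$T_i(l_i',l_{-i})-T_i(l)=\Phi(l_i',l_{-i})-\Phi(l)\quad\text{for all }i,\ l,\ l_i'.\tag{1}$$
*In that case every sequence of strictly improving unilateral moves is finite. In particular, $T^F$ is stable.*

*Proof.* Under (1), the function $\sum_e\alpha_en_e(n_e+1)/2+H(a)+\Phi(l)$ is an exact potential of a finite game, as in [1]. For $T^F$ we take $\Phi(l)=F(x(l))$.

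For the converse we use [17, Corollary 2.9]: a game has an exact potential if and only if, in every $2\times2$ subgame of two players, their costs have equal mixed second differences. If (1) fails, there are therefore two EVs $i$ and $k$, with two loads each, and fixed loads for the others, with the following property. Labeling the two choices by $y,z\in\{0,1\}$, the coefficient $\delta$ of $yz$ in $T_i$ differs from the coefficient $\delta'$ of $yz$ in $T_k$. Replacing $y$ by $1-y$ changes both signs, so we may assume that $\delta+\delta'\le0$.

Give the other EVs one action each. Let the two actions labeled $1$, and no others, use a road with slope $-(\delta+\delta')/2$, and let all other slopes be zero. The coefficients of $yz$ in $C_i$ and $C_k$ are then $\kappa$ and $-\kappa$, where $\kappa=(\delta-\delta')/2\ne0$. Choose the private costs so that switching from $0$ to $1$ changes $C_i$ by $\kappa(z-\frac12)$ and $C_k$ by $-\kappa(y-\frac12)$. This is matching pennies, which has no pure NE. ∎

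## 4 Optimal Tariffs and the Price of Anarchy

We now state the main result.

**Theorem 2.** *For every $n\ge2$, every load set $\mathcal L$ as in Section 2 and every convex grid cost $V$,*
$$\tfrac13R_n\le\Lambda_{\rm all}\le18R_n,\qquad\tfrac1{108}S_n\le\Lambda_{\rm st}\le24S_n.$$

The proof begins by eliminating the private data. For $l,l^*\in\mathcal L^n$, put
$$\Delta_i=T_i(l_i^*,l_{-i})-T_i(l),\qquad\Gamma(l,l^*)=V(x(l))-V(x(l^*))+\sum_i\Delta_i.$$

**Lemma 2.** *We have $\Lambda(T)=\sup_{g,l,l^*}\Gamma(l,l^*)$. Moreover, every coarse correlated equilibrium of a free-flow instance has expected social cost at most $\min W+\Lambda(T)$.*

*Proof.* In a free-flow instance, any profiles $a,a^*$ with loads $l,l^*$ satisfy
$$W(a)-W(a^*)=\sum_i\big[C_i(a)-C_i(a_i^*,a_{-i})\big]+\Gamma(l,l^*).$$
The sum is nonpositive at a pure NE, and nonpositive in expectation at a coarse correlated equilibrium. Hence $\sup\Gamma$ bounds the excess cost in both cases.

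Conversely, given $g,l,l^*$, let $\mathcal I(l,l^*)$ be the free-flow instance in which EV $i$ has two actions. The action $a_i$ has load $l_i$ and private cost $1+\Delta_i^+$. The action $a_i^*$ has load $l_i^*$ and private cost $1+\Delta_i^-$. Here $\Delta_i^\pm=\max\{\pm\Delta_i,0\}$. Every EV is indifferent at $a$, so $a$ is a pure NE, and $W(a)-W(a^*)=\Gamma(l,l^*)$. ∎

Call a finitely supported random pair $(l,l^*)$ *neutral* for $T$ if $\mathbb E\sum_i\Delta_i=0$. By Lemma 2, every neutral pair gives
$$\Lambda(T)\ge\mathbb E\,V(x(l))-\mathbb E\,V(x(l^*)).\tag{2}$$
In the upper bounds we write $x=x(l)$, $x^*=x(l^*)$ and $d_i=l_i^*-l_i$, so that $\sum_id_i=x^*-x$.

### 4.1 Arbitrary Tariffs

*Proof that $\Lambda_{\rm all}\le18R_n$.* Fix a subgradient $\nabla V(y)$ at each point $y$. Let $K_i$ be a uniformly random subset of the EVs other than $i$, and define
$$T_i(l)=\langle p_i,l_i\rangle,\qquad p_i=\mathbb E\,\nabla V\Big(2\sum_{k\in K_i}l_k-g\Big).$$
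The price $p_i$ does not depend on $l_i$, so $\Delta_i=\langle p_i,d_i\rangle$.

Let $Y=x+\sum_k\epsilon_kl_k$. Conditioning on $\epsilon_i=-1$ shows that $p_i=\mathbb E[(1-\epsilon_i)\nabla V(Y)]$. By the subgradient inequality,
$$\sum_i\Delta_i=\mathbb E\Big\langle\nabla V(Y),\sum_i(1-\epsilon_i)d_i\Big\rangle\le\mathbb E\,V\Big(x^*+\sum_i\epsilon_i(2l_i-l_i^*)\Big)-\mathbb E\,V(Y).$$
Jensen's inequality gives $\mathbb EV(Y)\ge V(x)$. Since $2l_i-l_i^*=\frac23(3l_i)+\frac13(-3l_i^*)$, convexity bounds the first expectation on the right by $V(x^*)+R(n,3)$. Hence $\Gamma(l,l^*)\le R(n,3)\le18R_n$. ∎

*Proof that $\Lambda_{\rm all}\ge R_n/3$.* Let $\nu=\lfloor n/2\rfloor$, and fix $g$ and $u_1,\dots,u_\nu\in\mathcal L$. With independent uniform signs $\epsilon_t,\epsilon_t',\eta_t$, set
$$(l_{2t-1},l_{2t})=(\epsilon_tu_t,\ \epsilon_t'u_t),\qquad(l^*_{2t-1},l^*_{2t})=(\eta_tu_t,\ -\eta_tu_t).$$
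If $n$ is odd, the last EV has load zero in both profiles. For each $i$, the profile $(l_i^*,l_{-i})$ has the same law as $l$. The pair is therefore neutral for every tariff. Also $x(l^*)=-g$. By (2) and Jensen's inequality applied to the signs $\epsilon'_t$,
$$\Lambda(T)\ge\mathbb E\,V\Big(-g+\sum_{t\le\nu}\epsilon_tu_t\Big)-V(-g).$$
Taking the supremum gives $\Lambda(T)\ge R(\nu,1)\ge R_n/3$. ∎

### 4.2 Stable Tariffs

The upper bound prices a function that is close to $V$ and has small curvature at the scale of one EV.

**Lemma 3.** *Let $F$ be convex with $0\le F-V\le\delta$, and suppose that*
$$F(y+2u)+F(y-2u)-2F(y)\le2\delta/n\quad\text{for all }y\in\mathbb R^m,\ u\in\mathcal L.$$
*Then $\Lambda(T^F)\le3\delta$.*

*Proof.* Convexity gives $F(x\pm d_i)\le\frac12[F(x\pm2l_i^*)+F(x\mp2l_i)]$. Adding the two inequalities yields $F(x+d_i)+F(x-d_i)-2F(x)\le2\delta/n$. If $p$ is a subgradient of $F$ at $x$, then
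$$\Delta_i=F(x+d_i)-F(x)\le F(x)-F(x-d_i)+\tfrac{2\delta}n\le\langle p,d_i\rangle+\tfrac{2\delta}n.$$
Therefore $\sum_i\Delta_i\le F(x^*)-F(x)+2\delta\le V(x^*)-V(x)+3\delta$. ∎

*Proof that $\Lambda_{\rm st}\le24S_n$.* We may assume that $S_n<\infty$. Let $\delta=S(n,2)\le8S_n$ and $V_0=V$, and define
$$V_k(y)=\sup_{u\text{ adaptive}}\mathbb E\,V\Big(y+2\sum_{t\le k}\epsilon_tu_t\Big),\qquad F=\frac1n\sum_{k=0}^{n-1}V_k.$$
Each $V_k$ is convex, and $V\le V_k\le V+\delta$ for $k\le n$. Taking $u$ as the first step shows that $V_k(y+2u)+V_k(y-2u)\le2V_{k+1}(y)$. Summing over $k$ gives
$$F(y+2u)+F(y-2u)-2F(y)\le\tfrac2n\big(V_n(y)-V(y)\big)\le\tfrac{2\delta}n.$$
The tariff $T^F$ is stable, and Lemma 3 applies. ∎

For the lower bound, we use the fact that a potential has zero expected change along a stationary process. This provides many more neutral pairs than the independent resampling of Section 4.1.

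*Proof that $\Lambda_{\rm st}\ge S_n/108$.* Let $T$ be stable, fix $g$, and take $\Phi$ from Theorem 1. Put $\nu=\lfloor n/2\rfloor$, $N=2\nu$ and $\theta=1-1/N$. If $n$ is odd, the last EV always has load zero. Fix an adaptive sequence $v_1,\dots,v_\nu$, and let $M=\sum_{t\le\nu}\epsilon_tv_t$. Set $u_t=\theta^{t-1}v_t$ for $t\le\nu$, and $u_t=0$ for $\nu<t\le N$.

Starting from a profile $l^0$, obtain $l^t$ from $l^{t-1}$ by replacing the load of EV $I_t$ with $\epsilon_tu_t$. The indices $I_1,\dots,I_N$ are uniform on $\{1,\dots,N\}$ and independent of each other and of the signs. Let $U$ be the finite set of possible values of the vectors $\pm u_t$. The passage from $l^0$ to $l^N$ is a Markov kernel on $U^N$. Draw $l^0$ from a stationary law of this kernel, independently of the signs and indices. New loads have mean zero, so $\mathbb El^0=\mathbb El^N=\theta^N\mathbb El^0$. Hence $\mathbb El^0=0$.

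Now draw an independent uniform time $\tau\in\{1,\dots,N\}$ and an independent uniform sign $\eta$. Define
$$l=l^{\tau-1},\qquad l_i^*=(-1)^i\eta\,u_\tau\quad(i\le N).$$
Then $x(l^*)=-g$. Since $(I_t,\epsilon_t)$ is independent of $(l^{t-1},u_t)$, equation (1) gives
$$\mathbb E\Big[\sum_i\Delta_i\ \Big|\ \tau=t\Big]=N\,\mathbb E\big[\Phi(l^t)-\Phi(l^{t-1})\big].$$
The average over $t$ is $\mathbb E\Phi(l^N)-\mathbb E\Phi(l^0)=0$, so the pair is neutral.

A load inserted at time $s$ survives until time $t$ with probability $\theta^{t-s}$, independently of the signs. For $\nu\le t<N$ we therefore have
$$\mathbb E\big[x(l^t)\mid\epsilon\big]=-g+\sum_{s\le t}\theta^{t-s}\epsilon_su_s=-g+\theta^{t-1}M,$$
and $\theta^{t-1}\ge\theta^{N-1}\ge1/3$. The function $\rho\mapsto\mathbb EV(-g+\rho M)$ is convex and minimal at $0$, so it is nondecreasing for $\rho\ge0$. Jensen's inequality gives $\mathbb EV(x(l^t))\ge\mathbb EV(-g+M/3)$ for these $t$, and $\mathbb EV(x(l^t))\ge V(-g)$ for $t<\nu$. By (2),
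$$\Lambda(T)\ge\tfrac12\big[\mathbb E\,V(-g+M/3)-V(-g)\big].$$
Taking the supremum and using Lemma 1 gives $\Lambda(T)\ge\frac12S(\nu,\frac13)\ge S_n/(2\cdot3\cdot18)$. This completes the proof of Theorem 2. ∎

Theorem 1 used a congested road. An operator who expects no congestion might ask only that improving moves converge in free-flow instances. This admits more tariffs, such as those that charge each EV according to its own load and the loads of its predecessors in a fixed order. The order of the least loss does not change.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. If every sequence of strictly improving unilateral moves is finite in every free-flow instance under $T$, then $\Lambda(T)\ge cS_n$.*

*Proof.* See Appendix A.2. ∎

For separable costs, pricing station by station as in [1] is already within a factor of $72$ of the best tariff of any kind, provided that the pricing functions are suitably smoothed.

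**Theorem 4.** *Let $\mathcal L=\mathcal L_b$ and $V(x)=\sum_j\varphi_j(x_j)$ with convex $\varphi_j$. There are convex $f_j$ such that marginal pricing with $F(x)=\sum_jf_j(x_j)$ has loss at most $24R_n\le72\Lambda_{\rm all}$.*

*Proof.* We may assume that $\delta=R(n,2)\le8R_n$ is finite. Let
$$\varphi_{j,k}(y)=\mathbb E\,\varphi_j\Big(y+2b\sum_{t\le k}\epsilon_t\Big),\qquad r_j(k)=\sup_y\,[\varphi_{j,k}(y)-\varphi_j(y)].$$
Each $r_j$ is nondecreasing, and $\sum_jr_j(k_j')\le\delta$ whenever $\sum_jk_j'\le n$. Let $k_j$ be the least $k\ge1$ with $r_j(k)\le k\delta/n$. It exists because $k=n$ qualifies.

We have $\sum_j(k_j-1)<n$. Otherwise there would be integers $0\le k_j'<k_j$ with sum $n$, and minimality would give $\sum_jr_j(k_j')>\delta$. Set $f_j=k_j^{-1}\sum_{k=0}^{k_j-1}\varphi_{j,k}$. Then $0\le F-V\le\sum_jr_j(k_j-1)\le\delta$, and
$$f_j(y+2b)+f_j(y-2b)-2f_j(y)\le2r_j(k_j)/k_j\le2\delta/n.$$
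By convexity the same bound holds for shorter steps, so Lemma 3 applies. ∎

### 4.3 Price of Anarchy and Traffic Congestion

The PoA of a tariff on a class of instances is the supremum of $W(a)/\min W$ over their pure NE. Following [1], we normalize so that every EV incurs at least one unit of cost. For stable tariffs, the optimal PoA then exceeds one by the order of the minimax regret per round.

**Theorem 5.** *Let $V$ be a norm with $V\le1$ on $\mathcal L$, and consider free-flow instances with all $h_i\ge1$. The optimal PoA is $1+\Theta(R_n/n)$ over all tariffs and $1+\Theta(S_n/n)$ over stable tariffs, with absolute constants.*

*Proof.* The upper bounds follow from Theorem 2 and $\min W\ge n$. For the lower bounds, let $J_n$ be $R_n$ or $S_n$ as appropriate, and let $T$ have PoA $\pi$. Since $J_n\le n$, we may assume that $\pi\le2$. The proofs above give, for $g=0$, a neutral pair with $x(l^*)=0$ and $\mathbb EV(x(l))\ge J_n/200$.

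For each realization, let $l_i'=l_i^*$ if $\Delta_i>0$, and $l_i'=l_i$ otherwise. The instance $\mathcal I(l,l')$ has a NE of cost at least $n+\sum_i\Delta_i^+$ and a profile of cost at most $2n$. Hence $\sum_i\Delta_i^+\le3n$, and neutrality gives $\mathbb E\sum_i\Delta_i^-\le3n$.

In $\mathcal I(l,l^*)$ the definition of $\pi$ gives $\Gamma(l,l^*)\le(\pi-1)(n+\sum_i\Delta_i^-)$. Taking expectations yields $J_n/200\le4n(\pi-1)$. ∎

**Theorem 6.** *Let $T$ be any tariff, and consider any instance, congested or not.*

*(i) Under the tariff $\frac23T$, every pure NE satisfies $W(a)\le\frac52\min W+\Lambda(T)$.*

*(ii) Suppose that $T$ is supplemented by a toll $\alpha_e(n_e-1)$ on every resource, and that $n\sum_{e\in E(a_i)}\alpha_e\le\bar D$ for every action. Then every pure NE satisfies $W(a)\le\min W+\Lambda(T)+2\bar D$.*

*Proof.* Let stars refer to an optimal profile, and abbreviate $V(x)$ and $V(x^*)$ to $V$ and $V^*$. By Lemma 2, $\sum_i\Delta_i\le V^*-V+\Lambda(T)$.

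For (i), sum the equilibrium inequalities and use $y(z+1)\le\frac53y^2+\frac13z^2$, which holds for nonnegative integers [18]. This gives
$$D+H\le\tfrac53D^*+\tfrac13D+H^*+\tfrac23\big(V^*-V+\Lambda(T)\big).$$
Equivalently, $D+\frac32H+V\le\frac52D^*+\frac32H^*+V^*+\Lambda(T)$, which implies (i).

For (ii), each user of $e$ bears $\alpha_e(2n_e-1)$, and a deviator bears at most $\alpha_e(2n_e+1)$. Summing the equilibrium inequalities gives
$$W-W^*\le\Lambda(T)+\sum_e\alpha_e\big[n_e+n_e^*-(n_e-n_e^*)^2\big]\le\Lambda(T)+2\sum_e\alpha_en_e^*,$$
because $t\le t^2$ for integers. Finally, $\sum_e\alpha_en_e^*\le\bar D$. ∎

The factor $5/2$ is the PoA of atomic routing with linear latencies [18], [19], so it is present even when all loads are zero. The additive terms in Theorem 6 do not depend on the ground load.

## 5 Random Ground Load and Prospect-Theoretic Drivers

Let the ground load be $g+G$, where $G$ has a known law and is realized after the EVs act. Assume that $\bar V(x)=\mathbb EV(x-G)$ is finite, and use $\bar V$ in the social cost. Payments may now depend on $G$, provided that they are integrable.

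Each driver evaluates a random payment by some rule that assigns to a sure payment its face value. The prospect-theoretic cost of [1] is such a rule. Its reference point is the payment at $G=0$, so a sure payment produces no gain or loss.

**Corollary 1.** *Let the drivers' rules range over any class of this kind that includes risk neutrality. Then Theorem 2 holds with $R_n$ and $S_n$ computed from $\bar V$.*

*Proof.* The function $\bar V$ is convex. The tariffs of Section 4 built from $\bar V$ do not depend on $G$, so all drivers take them at face value and the upper bounds apply. On risk-neutral drivers a tariff acts through its expectation, which is stable if the original tariff is. The lower bounds apply to this expectation. ∎

Thus the operator needs no estimate of the drivers' weighting or valuation parameters to attain the optimal order of loss.

## 6 Results for Specific Grid Costs

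We now prove the entries of the table in Section 1. On a feeder, the stations lie along one line and are numbered from its far end. The flow on the $k$th segment is then $x_1+\dots+x_k$.

**Theorem 7.** *Let $\mathcal L=\mathcal L_b$.*

*(i) If $V(x)=\|x\|_2^2$, marginal pricing with $f_j(y)=y^2$ has loss at most $4nb^2$, and every tariff has loss at least $4nb^2(1-5n^{-1/3})$.*

*(ii) If $V(x)=\|x\|_p$ with $1\le p\le\infty$, both $\Lambda_{\rm all}$ and $\Lambda_{\rm st}$ are*
$$\Theta\big(b\sqrt n\,\min\{m,n\}^{\max\{1/p-1/2,\,0\}}\big).$$

*(iii) If $V(x)=\max_k|x_1+\dots+x_k|$, then*
$$\Lambda_{\rm all}=\Theta(b\sqrt n),\qquad\Lambda_{\rm st}=\Theta\big(b\min\{n,\sqrt{n\log2m}\}\big).$$

*In (ii) and (iii), marginal-cost pricing $T^V$ has loss at least $2b(n-1)$.*

*Proof.* (i) For the quadratic tariff, direct expansion gives
$$\Gamma(l,l^*)=\sum_i\|d_i\|_2^2-\Big\|\sum_id_i\Big\|_2^2\le4nb^2.\tag{3}$$
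The lower bound is proved in Appendix A.3.

For (ii) and (iii) it suffices to estimate $R_n$ and $S_n$. Let $M=\sum_{t\le n}\epsilon_tu_t$. We use Khintchine's inequality $\mathbb E|\epsilon_1+\dots+\epsilon_r|\ge\sqrt{r/2}$ [20].

(ii) For adaptive steps, $\mathbb E\|M\|_2^2\le nb^2$, and $M$ has at most $k=\min\{m,n\}$ nonzero coordinates. Comparing the $p$-norm with the $2$-norm gives the upper bound. For $p\ge2$, placing all steps at one station gives $R_n\ge b\sqrt{n/2}$. For $p<2$, place $\lfloor n/k\rfloor$ steps at each of $k$ stations. Then
$$\mathbb E\|M\|_p\ge k^{1/p-1}\,\mathbb E\|M\|_1\ge\tfrac12b\sqrt n\,k^{1/p-1/2}.$$

(iii) Deterministic steps can be sorted by station. The flows are then partial sums of a single martingale, and Doob's inequality gives $R_n\le2b\sqrt n$. One station gives $R_n\ge b\sqrt{n/2}$. For adaptive steps, each flow is a martingale with increments at most $b$. The maximal inequality for $2m$ sub-Gaussian variables gives $S_n\le b\sqrt{2n\ln2m}$, and trivially $S_n\le bn$.

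For the lower bound on $S_n$ we use binary search in blocks, as in [21]. Let $d=\min\{n,\lfloor\log_2(m+1)\rfloor\}$, and start with the interval $\{0,\dots,2^d-1\}$. In each of $d$ phases, make $\lfloor n/d\rfloor$ steps $b\mathbf 1_j$, where $j$ is the least element of the upper half of the current interval. Keep the upper half if the signs of this phase have positive sum, and the lower half otherwise.

The surviving index $k$ satisfies $k\ge j$ exactly for the phases with positive sum. Hence $M_1+\dots+M_k$, which is zero if $k=0$, equals $b$ times the sum of the positive parts of the phase sums. Therefore
$$S_n\ge\tfrac12db\sqrt{\lfloor n/d\rfloor/2}\ge\tfrac14b\sqrt{nd}.$$

For the last claim, take $g=0$ and $l_i=(-1)^ib\mathbf 1_1$ for $i\le2\lfloor n/2\rfloor$, with any remaining load zero, and let $l^*=-l$. Both imbalances vanish, and $\Delta_i=2b$ for each of these EVs. Apply Lemma 2. ∎

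In particular, on a feeder with at least $2^n$ stations, every stable tariff loses $\Omega(b)$ per vehicle. The half-sample tariff of Section 4.1 loses only $O(b/\sqrt n)$ per vehicle at every coarse correlated equilibrium.

## 7 Conclusions

For bidirectional EVs with unknown private costs and any convex grid cost, we have determined the least worst-case loss of a tariff up to absolute constants. It is governed by a random walk for arbitrary tariffs and by a martingale for tariffs that guarantee a pure NE. For single-stop EVs and separable costs the two agree in order, and local marginal pricing attains it. When the power network couples the stations, they can differ by an unbounded factor.

**Discussion and Future Directions:** The constants in Theorem 2 have not been optimized. The loss is also a worst case over ground loads, so it is infinite for costs such as $\sum_jx_j^4$. We mention three further questions.

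- What is the least loss of a tariff that only guarantees the existence of a pure NE in free-flow instances? Theorem 3 requires convergence, and Theorem 1 requires existence under congestion.
- The smoothed function of Section 4.2 is defined by dynamic programming in $m$ dimensions. For which network costs can a stable tariff of optimal order be evaluated in polynomial time?
- We have not required payments to cover the grid cost. How much does budget balance add to the loss?

## A Appendix

### A.1 Proof of Lemma 1

Steps can be shrunk or set to zero, which gives monotonicity. Conditioning on the first $k$ signs gives $J(k+k',\rho)\le J(k,\rho)+J(k',\rho)$, and the first inequality follows.

For the second, let $r=\lceil2\rho^2/\rho'^2\rceil$, and split $kr$ signs into $k$ blocks of length $r$. Let $Z_t$ be the sum of block $t$. Let $\eta_t$ be the sign of $Z_t$, or the first sign of the block if $Z_t=0$. The $\eta_t$ are independent uniform signs, and $\mathbb E[Z_t\mid\eta]=\mu\eta_t$ with $\mu=\mathbb E|Z_1|\ge\sqrt{r/2}\ge\rho/\rho'$ by [20].

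Given a sequence $u$ of length $k$, use the step $u_t(\eta_1,\dots,\eta_{t-1})$ throughout block $t$. The new sequence is adaptive, and it is deterministic if $u$ is. Jensen's inequality conditional on $\eta$ gives
$$J(k,\rho)\le J(k,\mu\rho')\le J(kr,\rho')\le rJ(k,\rho').\qquad∎$$

### A.2 Proof of Theorem 3

Fix $g$ and a tariff as in the theorem. We first show that some group of EVs has a weighted potential that ignores the remaining EVs.

**Lemma 4.** *Fix a nonempty set $K$ of EVs and the loads outside $K$. There are a nonempty $B\subseteq K$, rates $\lambda_i\ge1$ and a function $\Phi:\mathcal L^B\to\mathbb R$ such that, for all $i\in B$, $l_K\in\mathcal L^K$ and $l_i'\in\mathcal L$,*
$$T_i(l_i',l_{-i})-T_i(l)=\lambda_i\big[\Phi(l_i',l_{B\setminus i})-\Phi(l_B)\big].$$

*Proof.* A *loop* is a finite sequence of unilateral load changes in $K$ that starts and ends at $l_K=0$. Let $z_i$ be the total decrease of $T_i$ over the moves made by $i$. Loops can be reversed and concatenated, so their vectors $z$ form an additive group $Z\subseteq\mathbb R^K$.

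Suppose that some loop has $z_i>0$ for all $i\in K$. If $i$ moves $k_i$ times, give it $k_i$ actions on parallel routes, one for each of its successive loads in cyclic order. Choose their private costs so that every move of $i$ lowers $C_i$ by $z_i/k_i$. This is possible because the required differences of private costs sum to zero. Give each EV outside $K$ a single action. Repeating the loop is then an infinite improving sequence, a contradiction.

So $Z$ contains no strictly positive vector. Neither does its real span, since the coefficients of a combination with strictly positive value can be perturbed to rationals and scaled to integers. By Gordan's theorem there is $w\ge0$ orthogonal to $Z$ with $\max_iw_i=1$.

Define $\Phi(l_K)$ by following any sequence of moves from $0$ to $l_K$ and summing the changes in the mover's payment, each weighted by the mover's $w_i$. Orthogonality makes this independent of the sequence. Moves of EVs with $w_i=0$ leave $\Phi$ unchanged. Take $B=\{i:w_i>0\}$ and $\lambda_i=1/w_i$. ∎

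The rates may differ by arbitrarily large factors. The next lemma builds a single martingale across all of these time scales.

**Lemma 5.** *Let $B$ be a nonempty set of EVs with rates $\lambda_i\ge1$, let $k=\lceil|B|/30\rceil$, and let $v_1,\dots,v_k$ be adaptive. There are finitely supported random $l_B,u_B\in\mathcal L^B$, coupled with independent uniform signs $\epsilon_1,\dots,\epsilon_k$, such that*
$$\mathbb E\Big[\sum_{i\in B}l_i\ \Big|\ \epsilon\Big]=\frac1{30}\sum_{t\le k}\epsilon_tv_t,\tag{4}$$
*and, for every $\Phi:\mathcal L^B\to\mathbb R$,*
$$\mathbb E\sum_{i\in B}\lambda_i\Big[\tfrac12\Phi(u_i,l_{B\setminus i})+\tfrac12\Phi(-u_i,l_{B\setminus i})-\Phi(l_B)\Big]=0.\tag{5}$$

*Proof.* Give the EVs independent Poisson clocks on $\mathbb R$ with rates $\lambda_i$, and attach an independent uniform sign to every ring. The *periods* of $i$ are the half-open dyadic intervals of length $2^{-\lfloor\log_2\lambda_i\rfloor}$. A ring is *eligible* if it is the first ring of its EV in its period and lies in the first half of that period. The *list* at time $\tau$ consists, in chronological order, of the eligible rings whose period contains $\tau$ in its second half. It has at most $|B|$ entries.

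Consider an eligible ring with period $I$. Whenever it is listed, its predecessors are exactly:

- the earlier eligible rings with period $I$;
- the eligible rings whose period contains $I$ in its second half.

Indeed, dyadic intervals containing $\tau$ are nested, and listed rings with shorter periods lie in the second half of $I$. Thus every eligible ring has a fixed position and fixed predecessors, and these are known when it rings.

Let $\tau$ be independent and uniform on $[0,1)$. Let $q_r$ be the probability that the list at $\tau$ has an $r$th entry and that this entry is the last ring of its EV before $\tau$. EV $i$ supplies such an entry whenever $\tau$ lies in the second half of a period of $i$ that contains exactly one ring of $i$, located in the first half. A period contains on average $\mu\in[1,2)$ rings, so this event has probability $\frac14\mu\exp(-\mu)\ge\frac12\exp(-2)>\frac1{15}$. Hence $\sum_{r\le|B|}q_r\ge|B|/15$, and there are positions $r_1<\dots<r_k$ with $q_{r_t}\ge1/30$.

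Define a load process $l(\cdot)$ as follows. An eligible ring with position $r_t$ sets the load of its EV to its own sign times $v_t/(30q_{r_t})$. Here $v_t$ is evaluated at the signs of its predecessors in positions $r_1,\dots,r_{t-1}$. Every other ring sets the load to zero. Let $u_i(s)\in\mathcal L$ be the vector that a ring of $i$ at time $s$ would multiply by its sign. It is determined by $s$ and the history before $s$.

Take $l_B=l(\tau)$ and $u_B=u(\tau)$. Let $\epsilon_t$ be the sign of entry $r_t$ of the list at $\tau$, or a fresh uniform sign if that entry is absent. These signs are uniform, mutually independent, and independent of $\tau$ and the ring times.

Condition on $\tau$, the ring times and $\epsilon$. A current load set by an unlisted ring has mean zero, because its sign is independent of $\epsilon$ and of all earlier signs. A current load set by entry $r_t$ equals $\epsilon_tv_t/(30q_{r_t})$, and loads set by other entries are zero. Averaging over $\tau$ and the ring times gives (4).

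The law of the process is invariant under a unit time shift, so $\mathbb E\Phi(l(1))=\mathbb E\Phi(l(0))$. By the compensation formula for Poisson processes, the difference of these two expectations is the left side of (5). ∎

*Proof of Theorem 3.* Let $\nu=\lceil n/30\rceil$. Fix an adaptive sequence $v_1,\dots,v_\nu$, extend it by zeros, and put $M=\sum_t\epsilon_tv_t$.

Apply Lemma 4 to the whole fleet to obtain a group $B_1$, and draw its loads, vectors $u_i$ and signs by Lemma 5. With these loads fixed, apply Lemma 4 to the remaining EVs to obtain $B_2$. Draw its variables by Lemma 5, using the continuation of $v$ after the signs drawn so far. Continue until every EV has a load. This draws between $\nu$ and $n$ signs, which we pad with fresh signs to a sequence $\epsilon$ of length $n$.

By backward induction on the stages, the signs not yet drawn at the end of any stage are independent and uniform given everything drawn so far. Hence (4) holds for each group conditionally on the earlier stages and on all of $\epsilon$. Summing over the groups gives $\mathbb E[\sum_il_i\mid\epsilon]=M/30$, and so
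$$\mathbb E\,V(x(l))\ge\mathbb E\,V(-g+M/30).$$

Let $l_i^*=\eta_iu_i$ with fresh independent uniform signs $\eta_i$. By Lemma 4, $\Delta_i$ does not depend on the loads of later groups. By (5), the sum of the $\Delta_i$ over each group has mean zero given the earlier stages. The pair $(l,l^*)$ is therefore neutral. Conditioning on the vectors $u_i$ gives $\mathbb EV(x(l^*))\le V(-g)+R_n$.

Taking the supremum over $g$ and $v$ in (2), and using Lemma 1, we obtain
$$\Lambda(T)+R_n\ge S(\nu,\tfrac1{30})\ge\frac{S_n}{30\cdot1800}.$$
Theorem 2 gives $R_n\le3\Lambda(T)$, so $\Lambda(T)\ge S_n/216000$. ∎

### A.3 Proof of the Lower Bound in Theorem 7(i)

Take $g=0$, loads $\pm b\mathbf 1_1$ and $r=\lceil n^{1/3}\rceil$. For $0\le k\le n$, put
$$\phi_k=\min\{k,\ n-k+r\},\qquad\psi_k=\min\{n-k,\ k+r\}.$$
Let $\omega$ be the probability vector with $\omega_k\phi_k=\omega_{k-1}\psi_{k-1}$ for $1\le k\le n$. Draw $k$ from $\omega$. In $l$, a uniformly random set of $k$ EVs charges and the others discharge. Obtain $l^*$ by reversing the loads of $\phi_k$ uniformly chosen chargers and $\psi_k$ uniformly chosen dischargers.

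Fix a set $A$ of size $k$ and $i\in A$. The probability that the charging set is $A$ and $i$ is reversed equals $\omega_k\phi_k/\big(k\binom nk\big)$. The probability that it is $A\setminus\{i\}$ and $i$ is reversed equals $\omega_{k-1}\psi_{k-1}/\big((n-k+1)\binom n{k-1}\big)$. These probabilities are equal, and $\Delta_i$ takes opposite values on the two events. So the pair is neutral for every tariff.

Let $y=2k-n$ and $\zeta=\max\{|y|-r,0\}$. Then $\phi_k+\psi_k=n-\zeta$, and $\phi_k-\psi_k$ is $y$ truncated to $[-r,r]$. Neutrality for the quadratic tariff reads
$$\mathbb E[y(\phi_k-\psi_k)]=\mathbb E[\phi_k+\psi_k]\le n.$$
Since $y(\phi_k-\psi_k)\ge r\zeta$, we get $\mathbb E\zeta\le n/r$. The same neutrality and (3) give
$$\mathbb E\big[V(x(l))-V(x(l^*))\big]=4b^2\,\mathbb E\big[\phi_k+\psi_k-(\phi_k-\psi_k)^2\big]\ge4b^2\Big(n-\frac nr-r^2\Big).$$
Finally, $n/r+r^2\le5n^{2/3}$, and (2) completes the proof. ∎
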